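# Efficient Estimation with Nonignorable Missing Data and Unbounded Weights: Sharp Tail Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper extends the efficiency theorem of Ai, Linton and Zhang (2018) to arbitrary missing data patterns and to a complete-case probability $\pi$ that is positive but not bounded away from zero. We maintain a smooth parametric response model, global and first-order identification, and finite variance of the inverse probability weighted moments. We determine the nondecreasing functions $\psi$ for which $\mathbb E[\pi^{-1}\psi(\pi^{-1})]<\infty$ guarantees, for every response model and target mean, that a single estimator attains the semiparametric efficiency bound at every distribution. For monotone patterns in which some incomplete records carry data, $\psi$ must be unbounded, and this suffices. Thus finite variance alone is not enough. For nonmonotone patterns, the necessary and sufficient condition is $\int_1^\infty t^{-3/2}\log\psi(t)\,dt=\infty$. Thus even moments of all orders are not enough. When these conditions hold, a penalized two-step GMM estimator attains the bound, with no smoothness or support condition on the data distribution and no upper limit on the number of moments.

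## 1 Introduction

When data are missing not at random, the probability of responding depends on values that may be unobserved. A standard remedy is to parameterize this probability, leave the distribution of the data unrestricted, and weight each complete record by the inverse of its probability $\pi$ of being complete. The theory usually assumes that $\pi$ is bounded away from zero. This assumption fails in the most common specification, a logistic model with an outcome that ranges over the real line and affects response.

Rotnitzky and Robins (1997) and Morikawa and Kim (2016) derive efficiency bounds for such models. For a single missing outcome, Morikawa and Kim attain the bound by kernel smoothing. Ai, Linton and Zhang (2018), hereafter ALZ, attain it by the generalized method of moments (GMM) with $K=o(N^{1/3})$ moments. They assume compactly supported covariates, smooth conditional expectations, and a response probability bounded away from zero and one at every parameter value. The last condition excludes all four of their simulation designs. General results for conditional moment restrictions, such as Donald, Imbens and Newey (2003), dispense with smoothness but require bounded conditional moments.

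With several incomplete variables, the patterns are called monotone if the sets of observed variables are nested. For nonmonotone patterns the efficient influence function generally has no closed form (Robins, Rotnitzky and Zhao, 1994). Sun and Tchetgen Tchetgen (2018) approximate it with finitely many basis functions, for data missing at random and $\pi$ bounded away from zero. Berrett (2024) constructs efficient estimators under smoothness conditions and bounded sampling shifts. Hristache and Patilea (2011) express the bound for non-nested conditional moment restrictions as a limit of GMM bounds, again under boundedness conditions.

On the negative side, small propensity scores can make the bound infinite (Khan and Tamer, 2010). Ritov and Bickel (1990) show in other models that a finite bound need not be attainable. To our knowledge, it has not been determined how heavy the tail of $1/\pi$ may be if a finite bound is to be attained.

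We answer this question for smooth, identified parametric response models whose weighted moments have finite variance. For monotone patterns, any prescribed moment of $1/\pi$ stronger than the first suffices, while the first moment fails already in a logistic model. For nonmonotone patterns, $\mathbb E\exp(c\pi^{-1/2})<\infty$ for some $c>0$ suffices, while $\mathbb E\exp(\pi^{-a})<\infty$ fails for every $a<1/2$. The exact boundary is an integral test. The failures occur in specific response models, where they apply to every estimator and to fixed distributions with a finite bound.

Section 2 presents the model and the estimator. Sections 3 and 4 give its limit distribution and a variance estimator, and Section 5 discusses tuning. Section 6 shows that the tail conditions are necessary, and Section 7 concludes. The regularity conditions and all proofs are in the Appendix.

## 2 Basic Framework and Estimation

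Let $Z\in\mathbb R^r$ be the full data, with unknown distribution $F$. Let $\mathcal S_1,\dots,\mathcal S_J$ be distinct proper subsets of $\{1,\dots,r\}$, and let $X_j$ be the subvector of $Z$ indexed by $\mathcal S_j$. Exactly one of the indicators $D_0,\dots,D_J$ equals one. We observe $Z$ if $T:=D_0=1$, and only $X_j$ if $D_j=1$. Write $W$ for the indicators together with the observed values. The patterns are *monotone* if the $\mathcal S_j$ are nested. The model of ALZ has $J=1$, $Z=(X^\top,Y)^\top$ and $X_1=X$.

**Assumption 2.1.** (i) $\mathbb P(D_j=1\mid Z)=q_j(Z;\gamma_0)$ for $j=0,\dots,J$. The known probabilities $q_j(z;\gamma)$ are continuous in $\gamma$ on a closed set $\Gamma\subset\mathbb R^p$, and $\pi(z;\gamma):=q_0(z;\gamma)>0$. (ii) The target is $\theta_0=\mathbb E[U(Z)]$ for a known function $U$. (iii) $W_1,\dots,W_N$ are i.i.d.

We allow $p=0$, meaning that the mechanism is known. All terms involving $\gamma$ are then dropped. Put

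$$O_j(\gamma)=\frac{q_j(Z;\gamma)}{\pi(Z;\gamma)},\qquad \rho_j(\gamma)=D_j-TO_j(\gamma),\qquad f(\gamma)=\frac{TU(Z)}{\pi(Z;\gamma)}.$$

Conditioning on $Z$ gives

$$\mathbb E[\rho_j(\gamma_0)\mid X_j]=0,\qquad j=1,\dots,J,\tag{1}$$

$$\mathbb E[f(\gamma_0)]=\theta_0.\tag{2}$$

**Assumption 2.2.** The value $\gamma_0$ is interior to $\Gamma$, and no other point of $\Gamma$ satisfies (1).

Let $w=1/\pi(Z;\gamma_0)$. Section 8.1 lists three further conditions: smoothness of $q_j$ in $\gamma$, a rank condition, and $\mathbb E[(1+U^2)w]<\infty$. Let $\mathcal P$ be the set of all $(\gamma_0,F)$ satisfying these and Assumptions 2.1–2.2. Throughout $\mathcal P$, the efficiency bound $V_{\rm eff}$ for $(\gamma_0,\theta_0)$ is finite (Lemma 1). We write $V_\theta$ for the bound for $\theta_0$. For a nondecreasing $\psi:[1,\infty)\to[1,\infty]$, define

$$\mathcal P_\psi=\{(\gamma_0,F)\in\mathcal P:\ \mathbb E[w\,\psi(w)]<\infty\}.\tag{3}$$

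Take basis functions $u_1,u_2,\dots$ as in Section 8.2, where $u_k$ is a function of $X_{j(k)}$. Define

$$g_K(\gamma)=\big(\rho_{j(k)}(\gamma)\,u_k(X_{j(k)})\big)_{k\le K},\qquad \bar w(\gamma)=1-T+\frac{T}{\pi(Z;\gamma)}.$$

Let $\mathbb P_N$ denote the sample average and $|\cdot|$ the Euclidean (Frobenius) norm. The estimator has two steps.

**Step I.** Let $\check\gamma$ be a measurable minimizer over $\Gamma$ of

$$C_N(\gamma)=N|\mathbb P_Ng_K(\gamma)|^2+\mathbb P_N\bar w(\gamma)^2+|\gamma|^2,$$

and put $\check\theta=\mathbb P_Nf(\check\gamma)$.

**Step II.** Compute

$$\hat\Omega=\mathbb P_N[g_K(\check\gamma)g_K(\check\gamma)^\top],\quad \hat G=\mathbb P_N\nabla g_K(\check\gamma),\quad \hat c=\mathbb P_N[g_K(\check\gamma)f(\check\gamma)],\quad \hat d=\mathbb P_N\nabla f(\check\gamma).$$

For a ridge parameter $\lambda>0$, put $(\hat M,\hat a)=(\hat\Omega+\lambda\,\mathrm{Id})^{-1}(\hat G,\hat c)$ and

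$$\hat\varphi=-(\hat M^\top\hat G)^{-1}\hat M^\top g_K(\check\gamma),\qquad \hat f=f(\check\gamma)-\hat a^\top g_K(\check\gamma)+(\hat d-\hat G^\top\hat a)^\top\hat\varphi,$$

with a generalized inverse if necessary. The estimator is

$$\hat\gamma=\check\gamma+\mathbb P_N\hat\varphi,\qquad \hat\theta=\mathbb P_N\hat f.$$

The use of an expanding set of moments follows ALZ. Step II is a Gauss–Newton step for GMM, with the weighting matrix regularized in the spirit of Carrasco and Florens (2000). The penalty on the weights in Step I is what allows us to impose moment conditions on $1/\pi$ at $\gamma_0$ only. This matters in logistic models with heavy-tailed outcomes, where the moments can be infinite at points arbitrarily close to $\gamma_0$.

## 3 Asymptotic Theory

Throughout, $K=K_N$ is any deterministic sequence tending to infinity. We begin with the first step, which needs no tail condition beyond finite variance.

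**Theorem 1.** *At every member of $\mathcal P$, $(\check\gamma-\gamma_0,\check\theta-\theta_0)=O_p(N^{-1/2})$.*

For the second step, let $\psi$ be unbounded and put $\delta_N=N^{-1/4}+\psi(N^{1/4})^{-1/2}$. Choose a deterministic $\lambda=\lambda_N$ such that

$$\lambda_N\to0,\qquad \delta_N\lambda_N^{-3/2}\to0.\tag{4}$$

Section 8.3 defines the efficient influence function $\varphi$. It also defines the analogue $\varphi^0$ that uses only the closed linear span of the chosen moments.

**Theorem 2.** *Let $\psi$ be unbounded and let (4) hold. For any patterns, at every member of $\mathcal P_\psi$,*

$$\sqrt N\binom{\hat\gamma-\gamma_0}{\hat\theta-\theta_0}=\sqrt N\,\mathbb P_N\varphi^0+o_p(1)\ \to\ N(0,V_0)\quad\text{in distribution},$$

*where $V_0=\mathbb E[\varphi^0\varphi^{0\top}]$.*

With bounded weights, a dense basis gives $\varphi^0=\varphi$ at once. With unbounded weights this can fail. Unbounded instruments attached to different patterns may cancel on the records where $w$ is large, and truncating them destroys the cancellation. Our main efficiency result gives conditions under which nothing is lost.

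**Theorem 3.** *Let $\psi$ be unbounded and let (4) hold. Suppose that either the patterns are monotone, or*

$$\int_1^\infty\frac{\log\psi(t)}{t^{3/2}}\,dt=\infty.\tag{5}$$

*Then at every member of $\mathcal P_\psi$ we have $\varphi^0=\varphi$. Hence $(\hat\gamma,\hat\theta)$ is regular and $V_0=V_{\rm eff}$.*

The assumptions of ALZ, together with the condition $\mathbb E U^2<\infty$ needed to define their weighting matrix, place the distribution in $\mathcal P_\psi$ for every finite-valued $\psi$. Theorem 3 therefore covers all their distributions. Condition (5) has the form of Krein's integral in the Stieltjes moment problem, although we use no result from that theory.

## 4 Variance Estimation

Let $\hat V$ be the sample covariance matrix of $(\hat\varphi^\top,\hat f)^\top$.

**Theorem 4.** *Under the conditions of Theorem 2, $\hat V\to V_0$ in probability.*

Thus, under the conditions of Theorem 2, Wald intervals for components with positive limiting variance are asymptotically valid even when the estimator is inefficient.

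## 5 Selection of $K$ and $\lambda$

The number of moments may exceed $N$, so it can be chosen on computational grounds. The choice $\lambda_N=\delta_N^{1/2}$ always satisfies (4).

The choice $\lambda_N=1/\log N$ requires little knowledge of the tail. Within $\mathcal P$, it is efficient for monotone patterns whenever $\mathbb E w^{1+\epsilon}<\infty$ for some unknown $\epsilon>0$. This tail condition holds in all four designs of ALZ. The same choice is efficient for all patterns whenever $\mathbb E e^{c\sqrt w}<\infty$ for some unknown $c>0$.

Every member of $\mathcal P$ lies in $\mathcal P_\psi$ for some unbounded $\psi$. One might therefore hope that, for monotone patterns, a data-driven choice of $K$ or $\lambda$ would be efficient on all of $\mathcal P$. The next section rules this out.

## 6 Necessity of the Tail Conditions

In this section an estimator is any sequence of measurable functions of the sample. A set is *meagre* if it is a countable union of nowhere dense sets. By Baire's theorem, a nonempty open subset of a complete metric space is not meagre.

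We first consider a single missing outcome.

**Theorem 5.** *Let $Z=(X,Y)\in\mathbb R^2$, with $X$ always observed. Let $\pi(z;\gamma)=\{1+e^{\alpha+\beta y}\}^{-1}$ with $\gamma=(\alpha,\beta)\in[-1,1]\times[2,3]$, and let $U=\max(-Y,0)^2$. There is a nonempty set $\mathcal M\subset\mathcal P$, open in a complete metric space, with the following property. For every estimator $\tilde\theta_N$, the convergence*

$$\sqrt N(\tilde\theta_N-\theta_0)\to N(0,V_\theta)\quad\text{in distribution}$$

*holds only on a meagre subset of $\mathcal M$. The same is true for estimators of $\beta_0$ and their bound.*

We next consider nonmonotone patterns. Let $Z=(Y_1,Y_2)$ and

$$\pi(z)=1/\max\{2,\lfloor\min(y_1,y_2)\rfloor\}.$$

An incomplete record shows only the smaller coordinate with probability $2/3$, and only the larger with probability $1/3$. Ties are broken by index. This mechanism is completely known.

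**Theorem 6.** *For this mechanism, suppose the integral in (5) is finite, and let $A>1$. There are a bounded $U$ and a constant $b<\infty$ such that, for every estimator $\tilde\theta_N$, some member of $\mathcal P_\psi$ satisfies*

$$\limsup_{N\to\infty}\ \mathbb E\min\{N(\tilde\theta_N-\theta_0)^2,\ b\}\ \ge\ A\,V_\theta>0.$$

The bound can thus be missed by an arbitrarily large factor.

To combine the results, say that $\psi$ *suffices* for a family of patterns if the following holds. For every response model on those patterns and every $U$, some estimator satisfies $\sqrt N(\tilde\theta_N-\theta_0)\to N(0,V_\theta)$ at every member of $\mathcal P_\psi$.

**Corollary.** *Fix a family of patterns in which some $\mathcal S_j$ is nonempty. If it is monotone, $\psi$ suffices if and only if $\psi$ is unbounded. If it is not monotone, $\psi$ suffices if and only if (5) holds.*

## 7 Discussion

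Under our regularity conditions, finite variance of the weighted moments gives a finite efficiency bound and a root-$N$ consistent estimator. Attaining the bound requires more, and how much more depends on whether the patterns are nested.

The necessity statements concern conditions meant to hold for every response model. A particular mechanism, or smoothness of $F$, may permit heavier tails. The positive results, like those of ALZ, are pointwise in the distribution and require a correctly specified response model. We have not studied finite sample performance.

## 8 Appendix

Arguments equal to $\gamma_0$ are omitted. We write $\|\cdot\|$ for the $L^2$ norm, and $C$ for constants that do not depend on $N$ or $K$.

### 8.1 Assumptions

**Assumption 1.** On a ball around $\gamma_0$, each $\sqrt{q_j(z;\cdot)}$ is twice continuously differentiable, with $|\nabla\sqrt{q_j}|\le L(z)$ and $|\nabla^2\sqrt{q_j}|\le L(z)^2$, where $\mathbb E L^2<\infty$.

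**Assumption 2.** There is no $t\ne0$ such that $\mathbb E[T\,t^\top\nabla O_j\mid X_j]=0$ almost surely for all $j\ge1$.

**Assumption 3.** $\mathbb E[(1+U^2)w]<\infty$.

Assumption 1 holds for logit, multinomial logit and binary probit models with square integrable regressors. For $J=1$, Assumption 2 says that the efficient information is nonsingular. Assumption 3 says that $T/\pi$ and $TU/\pi$ have finite variance.

### 8.2 The Basis Functions

We require two properties:

- $\sum_k\sup_x u_k(x)^2\le1$.
- For each $j$, the span of $\{u_k:j(k)=j\}$ is dense in $L^2(\nu)$ for every finite measure $\nu$.

By the Stone–Weierstrass theorem, it is enough to list the monomials in the hyperbolic tangents of the coordinates of each $X_j$, and to multiply the $k$th by $2^{-k/2}$.

The first property gives $|g_K(\gamma)|\le\bar w(\gamma)$. The second gives, for integrable $\xi$,

$$\mathbb E[\xi u_k(X_j)]=0\ \text{ whenever } j(k)=j\quad\Longrightarrow\quad\mathbb E[\xi\mid X_j]=0.\tag{6}$$

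To see this, approximate indicators in $L^2(\nu)$ with $\nu(B)=\mathbb E[|\xi|;X_j\in B]$.

Let $G_K=\mathbb E\nabla g_K$. The null spaces of the $G_K$ decrease with $K$. By (6) and Assumption 2, their intersection is $\{0\}$. Hence some $G_{k_0}$ has full column rank.

### 8.3 Semiparametric Efficiency Bounds

Let $\mathcal N$ be the closed space of square integrable functions $g(W)$ with $\mathbb E[g\mid Z]=0$. This is the augmentation space of Robins, Rotnitzky and Zhao (1994).

The values $h_j(X_j)$ of such a function on the incomplete patterns determine its value on complete records. So $\mathcal N$ consists of those functions $g_h=\sum_{j\ge1}\rho_jh_j(X_j)$ that have finite norm, where

$$\|g_h\|^2=\mathbb E[H(h)^2]+\mathbb E[w\,\Sigma(h)^2],\qquad H(h)^2=\sum_{j\ge1}q_jh_j^2,\quad \Sigma(h)=\sum_{j\ge1}q_jh_j.\tag{7}$$

Let $\mathcal N_0\subset\mathcal N$ be the closed span of the components of all the $g_K$. By (7), $\|g_h\|^2\le2\sum_j\mathbb E[wh_j^2]$. Since $\mathbb Ew<\infty$, density of the basis shows that $\mathcal N_0$ contains $g_h$ for every bounded $h$. Let $\Pi$ and $\Pi_0$ be the orthogonal projections onto $\mathcal N$ and $\mathcal N_0$.

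Put $S=\sum_{j\ge0}D_j\nabla\log q_j$. It is square integrable by Assumption 1, and $\mathbb E[S\mid Z]=0$. Note that $\nabla q_j=0$ wherever $q_j=0$. Differentiating the identities $\mathbb E_\gamma[g_K(\gamma)\mid Z]=0$ and $\mathbb E_\gamma[f(\gamma)\mid Z]=U$, which are finite sums, gives

$$G_K=-\mathbb E[g_KS^\top],\qquad \mathbb E\nabla f=-\mathbb E[fS].\tag{8}$$

Since $G_{k_0}$ has full rank, $\mathcal I_0=\mathbb E[\Pi_0S(\Pi_0S)^\top]$ is nonsingular. So is $\mathcal I=\mathbb E[\Pi S(\Pi S)^\top]\succeq\mathcal I_0$. Define $\varphi=(\varphi_\gamma^\top,\varphi_\theta)^\top$ by

$$\varphi_\gamma=\mathcal I^{-1}\Pi S,\qquad \varphi_\theta=f-\theta_0-\Pi f-\mathbb E[(f-\Pi f)S^\top]\varphi_\gamma.\tag{9}$$

Define $\varphi^0$ in the same way, with $\Pi_0$ and $\mathcal I_0$. The following calculation is standard.

**Lemma 1.** *At every member of $\mathcal P$, $\varphi$ is the efficient influence function, so $V_{\rm eff}=\mathbb E[\varphi\varphi^\top]$.*

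*Proof.* Consider the paths $(\gamma_0+tb,(1+ta)F)$, with $a(Z)$ bounded and centered. By Assumption 1 and dominated convergence, the law of $(Z,D_0,\dots,D_J)$ is differentiable in quadratic mean, with score $b^\top S+a$. The law of $W$ then has score $\mathbb E[b^\top S+a\mid W]$ (van der Vaart, 1998, Lemma 25.34).

A centered, square integrable function of $W$ is orthogonal to all $\mathbb E[a\mid W]$ exactly when it lies in $\mathcal N$. The closed tangent space therefore contains every such function that is orthogonal to $\mathcal N$. It contains $f-\theta_0-\Pi f$ and $\mathbb E[S\mid W]-\Pi S$, and hence the components of $\varphi$.

Finally, $\mathbb E[\varphi_\gamma(b^\top S+a)]=b$ and $\mathbb E[\varphi_\theta(b^\top S+a)]=\mathbb E[Ua]$. These are the derivatives of the parameters along the path. ∎

We use the following result (van der Vaart, 1998, Lemma 25.23). Relative to a linear tangent set, an estimator of a differentiable parameter is regular with the efficient normal limit if and only if it is asymptotically linear with the efficient influence function.

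For $J=1$, write $O=O_1$, $\rho=1-T/\pi$ and $\mathbb E^*[\,\cdot\mid X]=\mathbb E[O\,\cdot\mid X]/\mathbb E[O\mid X]$. Then $\Pi\xi=\rho\,\mathbb E[\rho\xi\mid X]/\mathbb E[O\mid X]$, so

$$\Pi S=\rho\,m(X),\quad \Pi f=-\rho R(X),\qquad m=-\mathbb E^*\Big[\frac{\nabla\pi}{1-\pi}\,\Big|\,X\Big],\quad R=\mathbb E^*[U\mid X].\tag{10}$$

This recovers the bounds for $\gamma_0$ and $\theta_0$ used by Morikawa and Kim and by ALZ.

### 8.4 Proof of Theorem 1

*Derivative bounds.* Put $\ell=TL\sqrt w$. The variables $\ell$, $\bar w$ and $f$ are square integrable, and so $\max_{i\le N}\ell_i=o_p(\sqrt N)$.

Let $\gamma=\gamma_0+t$ lie in the ball of Assumption 1, and write $w_\gamma=1/\pi(Z;\gamma)$. Then

$$|w_\gamma-w|=\big|\sqrt{\pi(\gamma)}-\sqrt\pi\big|\sqrt w\,\big(w_\gamma+\sqrt{ww_\gamma}\big)\le2|t|L\sqrt w\,(w+w_\gamma).$$

Also $|q_j(\gamma)-q_j|\le2L|t|$. Therefore

$$|g_K(\gamma)-g_K|\le4|t|\,\ell\,\{\bar w+\bar w(\gamma)\}.\tag{11}$$

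If moreover $|t|\ell\le1/2$, then $Tw_\gamma\le4Tw$. Differentiating $(\sqrt{q_j})^2(\sqrt\pi)^{-2}$ and $(\sqrt\pi)^{-2}$ then gives, for $i=1,2$,

$$|\nabla^ig_K(\gamma)|\le C\bar w\,\ell^i,\qquad|\nabla^if(\gamma)|\le C|f|\,\ell^i.\tag{12}$$

*Consistency.* Since $\mathbb EC_N(\gamma_0)\le2\mathbb E\bar w^2+|\gamma_0|^2$, we have $C_N(\check\gamma)=O_p(1)$. It suffices to prove, for each fixed $M$, that almost surely every subsequential limit $\gamma^*$ of points $\gamma_N$ with $C_N(\gamma_N)\le M$ equals $\gamma_0$.

Let $g_k^B$ be $g_k$ with each $O_j$ replaced by $\min(O_j,B)$. The functions $g_k^B(\gamma)$ and $\min\{\bar w(\gamma),B\}^2$ are bounded and continuous in $\gamma$. Almost surely, they obey the uniform law of large numbers on $\{\gamma\in\Gamma:|\gamma|^2\le M\}$ for all integers $k$ and $B$.

On this event, $\mathbb E\min\{\bar w(\gamma^*),B\}^2\le M$ for every $B$, so $\mathbb E\bar w(\gamma^*)^2\le M$. We also have $|g_k(\gamma)-g_k^B(\gamma)|\le\bar w(\gamma)^2/B$ and $\mathbb P_Ng_k(\gamma_N)\to0$. Hence $|\mathbb Eg_k(\gamma^*)|\le2M/B$ for all $k$ and $B$. By (6), $\gamma^*$ satisfies (1), so $\gamma^*=\gamma_0$.

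*Rate.* Let $t=\check\gamma-\gamma_0=o_p(1)$. Apply Taylor's theorem and (12) to the observations with $\ell\le|t|^{-1/2}$. For the others, use (11) and the bound (12) at $\gamma_0$. By the Cauchy–Schwarz inequality, with probability tending to one, $\mathbb P_N|g_{k_0}(\check\gamma)-g_{k_0}-\nabla g_{k_0}t|$ is at most

$$C|t|^{3/2}\,\mathbb P_N[\bar w\ell]+C|t|\big(\mathbb P_N\{\bar w+\bar w(\check\gamma)\}^2\big)^{1/2}\big(\mathbb P_N[\ell^2;\ell>|t|^{-1/2}]\big)^{1/2}.$$

This is $o_p(|t|)$, because $\mathbb P_N\bar w(\check\gamma)^2\le C_N(\check\gamma)=O_p(1)$ and $\mathbb E\ell^2<\infty$.

Both $\mathbb P_Ng_{k_0}(\check\gamma)$ and $\mathbb P_Ng_{k_0}$ are $O_p(N^{-1/2})$. Thus $G_{k_0}t+o_p(|t|)=O_p(N^{-1/2})$, which gives $t=O_p(N^{-1/2})$.

It follows that $|t|\max_i\ell_i=o_p(1)$. So, with probability tending to one, (12) holds for all observations along the segment from $\gamma_0$ to $\check\gamma$. In particular $|\check\theta-\mathbb P_Nf|\le C|t|\,\mathbb P_N[|f|\ell]=O_p(N^{-1/2})$. ∎

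### 8.5 Proof of Theorems 2 and 4

Write $g=g_K$, $G=G_K$, $\Omega=\mathbb E[gg^\top]$, $c=\mathbb E[gf]$ and $t=\check\gamma-\gamma_0$. We work on the event, just described, on which (12) holds for all observations.

*Sample matrices.* Let $B=N^{1/4}$. Then

$$\mathbb E[\bar w^2;\bar w>B]=\mathbb E[w;w>B]\le C/\psi(B).$$

Suppose $\xi$ is a vector or matrix function of $W$ with $|\xi|\le\bar w\zeta$ for a fixed $\zeta\in L^2$. Splitting according to whether $\bar w\le B$ gives

$$\mathbb E|\mathbb P_N\xi-\mathbb E\xi|\le\|\zeta\|\big\{BN^{-1/2}+C\psi(B)^{-1/2}\big\}=O(\delta_N).$$

This applies to $gg^\top$, $gf$ and $\nabla g$, with $\zeta=\bar w$, $|f|$ and $C\ell$ respectively.

To handle the estimation of $\gamma_0$, put $e=|t|\ell\bar w$. Then

$$\mathbb P_Ne^2\le B^2|t|^2\mathbb P_N\ell^2+\mathbb P_N[\bar w^2;\bar w>B]=O_p(\delta_N^2).$$

By (12), replacing $\gamma_0$ with $\check\gamma$ changes $g$, $gg^\top$, $gf$ and $\nabla g$ by at most $Ce$, $Ce\bar w$, $Ce|f|$ and $Ce\ell$ respectively. The Cauchy–Schwarz inequality now yields

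$$|\hat\Omega-\Omega|+|\hat G-G|+|\hat c-c|+\big(\mathbb P_N|g(\check\gamma)-g|^2\big)^{1/2}=O_p(\delta_N),\tag{13}$$

$$\mathbb P_Ng(\check\gamma)=\mathbb P_Ng+\hat Gt+O_p(\delta_NN^{-1/2}).\tag{14}$$

Similarly, (12) and $|t|\max_i\ell_i=o_p(1)$ give

$$\hat d=\mathbb E\nabla f+o_p(1),\quad \mathbb P_N|f(\check\gamma)-f|^2=o_p(1),\quad \mathbb P_Nf(\check\gamma)=\mathbb P_Nf+\hat d^\top t+o_p(N^{-1/2}).\tag{15}$$

*Ridge coefficients.* For $\xi\in L^2$, the vector $a_\xi=(\Omega+\lambda\,\mathrm{Id})^{-1}\mathbb E[g\xi]$ minimizes $\|\xi-a^\top g\|^2+\lambda|a|^2$. Comparison with $a=0$ gives $|a_\xi|\le\|\xi\|\lambda^{-1/2}$. Comparison with each fixed finite combination of moments gives $\|\xi-a_\xi^\top g\|\to\|\xi-\Pi_0\xi\|$. Hence $a_\xi^\top g\to\Pi_0\xi$ in $L^2$.

Put $(M,a)=(\Omega+\lambda\,\mathrm{Id})^{-1}(G,c)$. By (8),

$$|M|+|a|=O(\lambda^{-1/2}),\qquad M^\top g\to-\Pi_0S,\qquad a^\top g\to\Pi_0f\quad\text{in }L^2.\tag{16}$$

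We have $\hat M-M=(\hat\Omega+\lambda\,\mathrm{Id})^{-1}\{\hat G-G-(\hat\Omega-\Omega)M\}$, and likewise for $\hat a-a$. So (13) and (4) give

$$|\hat M-M|+|\hat a-a|=O_p(\delta_N\lambda^{-3/2})=o_p(1).\tag{17}$$

*Expansion.* Note that $|G|=O(1)$ and $|\sqrt N\,\mathbb P_Ng|=O_p(1)$. From (8), (13) and (15)–(17),

$$\hat M^\top\hat G\to_p\mathcal I_0,\qquad \hat d-\hat G^\top\hat a\to_p-\mathbb E[(f-\Pi_0f)S].$$

Since elements of $\mathcal N_0$ have mean zero, we also get

$$\hat M^\top\mathbb P_Ng=-\mathbb P_N\Pi_0S+o_p(N^{-1/2}),\qquad \hat a^\top\mathbb P_Ng=\mathbb P_N\Pi_0f+o_p(N^{-1/2}).$$

Insert (14) and (15) into Step II. The terms in $t$ cancel, leaving

$$\hat\gamma-\gamma_0=-(\hat M^\top\hat G)^{-1}\hat M^\top\mathbb P_Ng+o_p(N^{-1/2}),$$

$$\hat\theta=\mathbb P_Nf-\hat a^\top\mathbb P_Ng+(\hat d-\hat G^\top\hat a)^\top(\hat\gamma-\gamma_0)+o_p(N^{-1/2}).$$

Theorem 2 follows from the central limit theorem.

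*Variance.* The quantity $\mathbb P_N|\hat M^\top g(\check\gamma)+\Pi_0S|^2$ is at most

$$3|\hat M|^2\,\mathbb P_N|g(\check\gamma)-g|^2+3|\hat M-M|^2\,\mathbb P_N\bar w^2+3\,\mathbb P_N|M^\top g+\Pi_0S|^2=o_p(1).$$

The same argument applies to $\hat a^\top g(\check\gamma)-\Pi_0f$. With (15), we obtain

$$\mathbb P_N|\hat\varphi-\varphi^0_\gamma|^2+\mathbb P_N|\hat f-\theta_0-\varphi^0_\theta|^2=o_p(1).$$

Theorem 4 follows from the law of large numbers. ∎

### 8.6 Proof of Theorem 3

It suffices to show that $\mathcal N_0=\mathcal N$. This is a spanning condition in the sense of Newey (2004).

*Monotone patterns.* Order the patterns so that $\mathcal S_1\subset\dots\subset\mathcal S_J$. We show by backward induction on $i$ that $\mathcal N_0$ contains every $g_h\in\mathcal N$ with $h_1=\dots=h_{i-1}=0$. The case $i=J+1$ is trivial.

For the induction step, put $\chi_n=1\{|h_i(X_i)|\le n\}$. This is a function of $X_j$ for every $j\ge i$. Hence $\chi_ng_h\in\mathcal N$, and $\chi_ng_h\to g_h$ in $L^2$. The term $\rho_ih_i\chi_n$ has a bounded instrument, so it lies in $\mathcal N_0$. The remainder $\chi_ng_h-\rho_ih_i\chi_n$ lies in $\mathcal N$ and its first $i$ instruments vanish, so it lies in $\mathcal N_0$ by induction.

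*General patterns under (5).* We average many truncations, so that their errors are spread over different scales. Fix $g_h\in\mathcal N$ and write $H=H(h)$ and $\Sigma=\Sigma(h)$. For $k\ge1$, put

$$h_j^{(k)}=h_j1\{|h_j|\le2^k\},\qquad \Delta_k=\Sigma(h^{(k)})-\Sigma\,1\{H\le2^k\}.$$

If $H>2^k$, then $|\Delta_k|\le2^k$. If $H\le2^k$, then

$$|\Delta_k|\le\sum_jq_j|h_j|1\{|h_j|>2^k\}\le H^22^{-k}.$$

Summing two geometric series gives

$$|\Delta_k|\le2^k,\qquad\sum_k|\Delta_k|\le4H.\tag{18}$$

Let $b_k=\inf\{t\ge1:\psi(t)\ge16^k\}$. By (3), $\mathbb E[w;w>b_k]\le C16^{-k}$. By (5),

$$\sum_kb_k^{-1/2}=\frac12\int_1^\infty\frac{\#\{k:b_k\le t\}}{t^{3/2}}\,dt\ \ge\ \frac12\int_1^\infty\frac{\log_{16}\psi(t)-1}{t^{3/2}}\,dt=\infty.$$

For each $n$ we can therefore choose finitely many weights $\alpha_k\in[0,b_k^{-1/2}]$, indexed by $k\ge n$, that sum to one. The function $\tilde h=\sum_k\alpha_kh^{(k)}$ is bounded, so $g_{\tilde h}\in\mathcal N_0$.

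We now let $n\to\infty$ and bound the two terms in (7) for $\tilde h-h$. Since $|\tilde h_j-h_j|\le|h_j|1\{|h_j|>2^n\}$, we have $\mathbb E[H(\tilde h-h)^2]\to0$.

Next, $\alpha_k\sqrt w\le1$ on $\{w\le b_k\}$, and $\alpha_k\le1$ always. Hence

$$\sqrt w\,|\Sigma(\tilde h-h)|\le\sqrt w\,|\Sigma|1\{H>2^n\}+\sum_{k\ge n}|\Delta_k|+\sum_{k\ge n}2^k\sqrt w\,1\{w>b_k\}.$$

The first two terms tend to zero in $L^2$ by dominated convergence, using (7) and (18). The third has norm at most $C\sum_{k\ge n}2^k4^{-k}\to0$. Thus $g_{\tilde h}\to g_h$. ∎

### 8.7 Proof of Theorem 5

Step 2 below is the classical Osgood–Baire argument; see Pfanzagl (2003) for category arguments in efficiency theory. Step 4 hides probability mass in a tail, in the manner of Bahadur and Savage (1956).

*Step 1: the space $\mathcal M$.* Write $y_-=\max(-y,0)$ and $\pi_\gamma=\pi(\cdot;\gamma)$. Consider pairs $\omega=(\gamma,v)$, where $\gamma\in\Gamma$ and $v$ is a probability density on $\mathbb R^2$ with

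$$\|v\|_*=\int(1+y_-^4)|v|<\infty.$$

They form a complete metric space under $|\gamma-\gamma'|+\|v-v'\|_*$. Let $\omega$ represent the true value $\gamma$ and the distribution $F$ with density $\pi_\gamma v/\int\pi_\gamma v$.

Assumption 3 holds by construction. Since $y^2\pi_\gamma(y)$ is bounded for $y>0$, we have $\mathbb EY^2<\infty$, which gives Assumption 1. The value $\theta(\omega)$ is continuous in $\omega$, and the law $P_\omega$ of $W$ is continuous in total variation.

For $b\in[2,3]$, put

$$A_\pm(b)=\int_{\pm x>0}e^{by}\pi_\gamma^2\,v.$$

Let $\mathcal M$ be the set on which $\gamma$ is interior, $A_\pm>0$, and $\log(A_+/A_-)$ has positive derivative throughout $[2,3]$. The function $(1+|y|)e^{by}\pi_\gamma(y)^2$ is uniformly bounded, so $A_\pm$ and $A'_\pm$ are jointly continuous in $(b,\omega)$. Hence $\mathcal M$ is open. It is nonempty, as one sees by taking $v$ uniform on $[0,1]^2\cup[-1,0]^2$.

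If $(\alpha',\beta')$ satisfies (1), then $e^{\alpha'}A_\pm(\beta')=e^\alpha A_\pm(\beta)$. On $\mathcal M$ this forces $(\alpha',\beta')=\gamma$. A vector $t$ violating Assumption 2 would satisfy $t_1A_\pm(\beta)+t_2A_\pm'(\beta)=0$, which forces $t=0$. So $\mathcal M\subset\mathcal P$.

*Step 2: convergence is locally uniform outside a meagre set.* Let $\tau$ be $\theta$ or $\beta$, and let $\tilde\tau_N$ be an estimator. Let $\mathcal L_N(\omega)$ be the law of $\sqrt N(\tilde\tau_N-\tau(\omega))$ under $P_\omega^N$. It is continuous in $\omega$ for the bounded Lipschitz metric $d_{BL}$. The sets

$$\mathcal C_{n,m}=\{\omega:d_{BL}(\mathcal L_N(\omega),\mathcal L_n(\omega))\le1/m\text{ for all }N\ge n\}$$

are closed, so the union $\mathcal E_1$ of their boundaries is meagre.

Suppose $\omega\notin\mathcal E_1$ and $\mathcal L_N(\omega)\to\mathcal L$. For each $m$, the point $\omega$ is interior to some $\mathcal C_{n,m}$. By continuity of $\mathcal L_n$, it has a neighborhood $\mathcal O_m\subset\mathcal M$ such that

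$$\limsup_N\ \sup_{\omega'\in\mathcal O_m}d_{BL}(\mathcal L_N(\omega'),\mathcal L)\le3/m.\tag{19}$$

*Step 3: optimal instruments are unbounded outside a meagre set.* Put $\bar y(X)=\mathbb E^*[Y_-\mid X]$. We have $\bar y\le n$ almost surely if and only if

$$\int_{B\times\mathbb R}(y_--n)(1-\pi_\gamma)v\le0\quad\text{for all Borel sets }B.$$

This condition defines a closed set. To see that its interior is empty, mix $v$ with an arbitrarily small fixed amount of the uniform density on $B\times[-n-2,-n-1]$. If the interval $B$ is short enough, the inequality fails. Hence the set $\mathcal E_2$ on which $\bar y$ is essentially bounded is meagre.

In (10) we have $m=\mathbb E^*[\pi(1,Y)^\top\mid X]$. Since $y\pi_\gamma(y)$ is bounded above and $\pi_\gamma\ge1/4$ for $y\le0$,

$$0<m_1<1,\qquad-\bar y\le m_2\le C-\bar y/4,\qquad R\ge\bar y^2.$$

On $\{T=0\}$, (9) and (10) give

$$\varphi_\beta=(\mathcal I^{-1})_{21}m_1+(\mathcal I^{-1})_{22}m_2,\qquad \varphi_\theta=R-\theta-\kappa^\top m,$$

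where $(\mathcal I^{-1})_{22}>0$ and $\kappa$ is a constant vector. Outside $\mathcal E_2$, both are essentially unbounded functions of $X$.

*Step 4: contradiction.* Suppose $\omega\notin\mathcal E_1\cup\mathcal E_2$ and $\mathcal L_N(\omega)\to N(0,V)$, where $V=\mathbb E\varphi_\tau^2$.

Consider the paths $(\gamma+tb,(1+ta)v)$, with $b\in\mathbb R^2$, $a$ bounded and $\int av=0$. They are continuous in $\mathcal M$. They are differentiable in quadratic mean, because $\pi_\gamma$ and $\sqrt{\pi_\gamma(1-\pi_\gamma)}$ have bounded gradients. Their full-data scores are $b^\top S+\tilde a$, where $\tilde a$ is $a+b^\top\nabla\log\pi$ centered under $F$. The derivative of $\theta$ along such a path is $\mathbb E[U\tilde a]$.

The pairs $(b,\tilde a)$ form a dense linear subspace of the product of $\mathbb R^2$ and the centered functions in $L^2(F)$. So the efficient influence function relative to these paths is still $\varphi_\tau$. By (19), $\tilde\tau_N$ is regular along them. The result quoted after Lemma 1 then gives, under $P=P_\omega$,

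$$\sqrt N(\tilde\tau_N-\tau(\omega))=\sqrt N\,\mathbb P_N\varphi_\tau+o_p(1).\tag{20}$$

Fix $\epsilon\in(0,1)$. By Step 3 there is an event $E=\{T=0,X\in B\}$ of positive probability on which $\varphi_\tau$ has constant sign and $|\varphi_\tau|\ge\epsilon^{-2}$. Put

$$\epsilon_N=\epsilon^2/\sqrt N,\qquad Q_N=(1-\epsilon_N)P+\epsilon_NP(\cdot\mid E).$$

This is a local alternative with bounded score $\epsilon^2\{1_E/P(E)-1\}$. By Le Cam's third lemma, the left side of (20) converges under $Q_N^N$ to $N(\mu,V)$, where $|\mu|=\epsilon^2|\mathbb E[\varphi_\tau\mid E]|\ge1$.

We now imitate $Q_N$ inside the model. Define $y_N$ by $e^{\beta y_N}=\epsilon\sqrt N$. Under $F_N'$, draw $X$ from its law given $E$, and independently draw $Y$ uniformly from $[y_N,y_N+1]$. Let $\omega_N$ represent the pair $(\gamma,(1-\epsilon_N)F+\epsilon_NF_N')$.

For large $N$, on the support of $F_N'$ we have $U=0$ and $C^{-1}\epsilon\sqrt N\le w\le C\epsilon\sqrt N$. Since $v$ is proportional to $w$ times the density of $F$, the distance from $\omega_N$ to $\omega$ is at most $C\epsilon^3$. Moreover,

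$$\mathrm{TV}(P_{\omega_N}^N,Q_N^N)\le\frac{CN\epsilon_N}{\epsilon\sqrt N}=C\epsilon,\qquad\sqrt N|\tau(\omega_N)-\tau(\omega)|\le C\epsilon^2.$$

The first bound holds because the samples can be coupled to agree unless a draw from $F_N'$ is complete. The constants do not depend on $\epsilon$. Therefore

$$\liminf_Nd_{BL}(\mathcal L_N(\omega_N),N(0,V))\ge c_0-C\epsilon,\qquad c_0=\inf_{|\mu|\ge1}d_{BL}(N(\mu,V),N(0,V))>0.$$

Choose $m$ with $3/m<c_0/2$. Then choose $\epsilon$ so small that $C\epsilon<c_0/2$ and $\omega_N\in\mathcal O_m$ for large $N$. This contradicts (19). The efficient limit can thus hold only on $\mathcal E_1\cup\mathcal E_2$. ∎

### 8.8 Proof of Theorem 6

We construct a chain along which incomplete records carry information about $\theta_0$, provided that every link is known. We then hide one distant link by a fine random partition. The latter device is in the spirit of Ritov and Bickel (1990) and Robins and Ritov (1997).

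*Step 1: the distributions.* Put $\Lambda(t)=\log\{t\psi(t)\}$. It is finite, nondecreasing and unbounded, and $\int_1^\infty t^{-3/2}\Lambda(t)\,dt<\infty$. Fix $n_0\ge\max\{1,\Lambda(2)\}$. For $k\ge0$, let $t_k$ be the largest integer with $\Lambda(t_k)\le n_0+k$.

Then $2\le t_0\le t_1\le\cdots\to\infty$, and $\#\{k:t_k+1\le t\}\le\Lambda(t)$. Hence

$$s:=\sum_{k\ge0}t_k^{-1/2}\le2\sum_{k\ge0}(t_k+1)^{-1/2}\le\int_{t_0}^\infty t^{-3/2}\Lambda(t)\,dt.$$

Take $n_0$ so large that $s^2\le1/(7680A)$. Put $p_k=4^{-k}t_k^{-1/2}/c$, where $c$ makes the $p_k$ sum to one. Choose disjoint intervals $I_0<I_1<\cdots$ of positive length with $I_k\subset[t_k,t_k+1)$.

A parameter $\omega=(\sigma,\eta)$ consists of numbers $\eta_k\in[-1/2,1/2]$ for $k\ge0$, and measurable functions $\sigma_k:I_k\to\{-1,1\}$ with zero integral for $k\ge1$. We hold $\sigma_1$ fixed and set $\sigma_0=0$. Give each $\sigma_k$ the $L^1$ metric. The product space is then completely metrizable.

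Generate $Z$ as follows.

1. Draw a level $k$ with probability $p_k$.
2. Draw a sign $\xi\in\{-1,1\}$ with mean $\eta_k$.
3. Draw independent points from $I_k$ and $I_{k+1}$, with densities $1+\xi\sigma_k$ and $1+\xi\sigma_{k+1}$ relative to the uniform laws.
4. Let $Y_1$ be the point in the even-numbered interval, and $Y_2$ the other point.

The law of $Z$ is continuous in $\omega$ in total variation. At level $k$ we have $w=t_k$, so

$$\mathbb E[w\psi(w)]\le c^{-1}\sum_k4^{-k}e^{n_0+k}<\infty.$$

Let $U(z)=\sigma_1(y_2)$ on $I_0\times I_1$, and $U=0$ elsewhere. Then $\theta=p_0\eta_0$, and all these distributions belong to $\mathcal P_\psi$.

*Step 2: the bound is small.* Put $a_0=0$ and $a_k=3(-2)^{k-1}/(1-1/t_0)$ for $k\ge1$. Let $\zeta(W)=0$ on complete records. Let $\zeta(W)=a_k\sigma_k(y)$ when the only observed value is $y\in I_k$. At level $k$,

$$\mathbb E[\zeta\mid Z]=(1-1/t_k)\,\xi\,(\tfrac23a_k+\tfrac13a_{k+1})=\xi\,1\{k=0\}=U.$$

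Also $\mathbb E\zeta^2\le\sum_kp_ka_{k+1}^2\le36s/c$. Thus $f-\zeta\in\mathcal N$, and (9) gives $\varphi_\theta=\zeta-\theta-\Pi\zeta$. Since $\mathbb E[\varphi_\theta\mid Z]=U-\theta$, we conclude that

$$0<\mathrm{Var}(U)\le V_\theta\le36s/c\quad\text{for every }\omega.\tag{21}$$

*Step 3: the risk is large.* Put $b=3/(128cs)$ and

$$\mathcal R_N(\omega)=\mathbb E_\omega\min\{N(\tilde\theta_N-\theta)^2,b\}.$$

This is continuous in $\omega$. We claim that every nonempty open set $\mathcal O$ contains, for every large $N$, a point with $\mathcal R_N>b/5$.

By the definition of the product topology, we can choose $(\sigma,\eta)\in\mathcal O$ and $n\ge1$ with two properties. First, $|\eta_k|<1/2$ for $k\le n$. Second, arbitrary changes of $\sigma_{n+1}$ combined with small changes of $\eta_0,\dots,\eta_n$ stay in $\mathcal O$. Put $\varepsilon=2\sqrt{b/N}$ and

$$\eta_k'=\eta_k+\frac{\varepsilon(-1/2)^k}{(1-1/t_k)p_k}\quad(k\le n),\qquad\eta_k'=\eta_k\quad(k>n).$$

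For large $N$ this is such a small change. It moves $\theta$ by at least $\varepsilon$.

Let $P$ and $P'$ be the laws of $W$ generated with $\eta$ and $\eta'$, but with $\sigma_{n+1}$ replaced by the zero function. An observed value determines which coordinate it is. For $k\ge1$, incomplete records with a value in $I_k$ have density

$$\tfrac13(1-1/t_{k-1})p_{k-1}(1+\eta_{k-1}\sigma_k)+\tfrac23(1-1/t_k)p_k(1+\eta_k\sigma_k)$$

relative to the uniform law. For $1\le k\le n$, replacing $\eta$ by $\eta'$ changes this by

$$\varepsilon\sigma_k\{\tfrac13(-1/2)^{k-1}+\tfrac23(-1/2)^k\}=0.$$

Nothing changes on $I_0$ or $I_{n+1}$, where the sign function is zero, or on later intervals. So $P$ and $P'$ agree on incomplete records.

On complete records, revealing $(k,\xi)$ can only increase the $\chi^2$ divergence. Hence

$$\chi^2(P',P)\le\sum_{k\le n}\frac{p_k}{t_k}\,\frac{(\eta_k'-\eta_k)^2}{1-\eta_k^2}\le\frac{16}3\varepsilon^2\sum_k\frac{4^{-k}}{t_kp_k}=\frac{16}3\varepsilon^2cs=\frac1{2N}.$$

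The Kullback–Leibler divergence between the $N$-fold products is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For every value of $\tilde\theta_N$, the two truncated losses sum to at least $b$. One of the two risks is therefore at least $b/4$.

It remains to return to the parameter space. Divide $I_{n+1}$ into $2M$ equal cells. Let $\sigma_{n+1}$ equal $1$ on a uniformly chosen set of $M$ cells and $-1$ on the rest. Condition on the levels and signs of the sample. At most $N$ points fall in $I_{n+1}$, and the probability that two share a cell is at most $N^2/M$. Given that none do, symmetry shows that, after averaging over $\sigma_{n+1}$, their cells form a uniformly distributed tuple of distinct cells. Their positions within the cells are uniform.

The same description holds when $\sigma_{n+1}=0$. So the averaged sample laws are within $N^2/M$ in total variation of $P^N$ and $P'^N$ respectively. The value of $\theta$ does not depend on $\sigma_{n+1}$. For large $M$, one of the two averaged risks exceeds $b/5$, and so does the risk for some realization of $\sigma_{n+1}$. This proves the claim.

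The sets $\bigcup_{N\ge m}\{\mathcal R_N>b/5\}$ are thus open and dense. By Baire's theorem they have a common point. At that point, by (21) and the choice of $n_0$,

$$\limsup_N\mathcal R_N\ge\frac b5=\frac3{640cs}\ge A\,\frac{36s}c\ge AV_\theta.\qquad∎$$

### 8.9 Proof of the Corollary

Condition (5) implies that $\psi$ is unbounded, so sufficiency follows from Theorem 3.

If $\psi$ is bounded, then $\mathcal P_\psi=\mathcal P$. Take a nonempty $\mathcal S_j$, a coordinate $X$ inside it and a coordinate $Y$ outside it, and apply Theorem 5.

If the family is not monotone, it contains incomparable sets $\mathcal S_i$ and $\mathcal S_j$. When (5) fails, take $Y_1$ from $\mathcal S_i\setminus\mathcal S_j$ and $Y_2$ from $\mathcal S_j\setminus\mathcal S_i$, and apply Theorem 6. Its conclusion is incompatible with the limit $N(0,V_\theta)$, because the loss is bounded and continuous.

In both cases, hold the remaining coordinates constant and give the remaining patterns probability zero. This changes neither the experiment nor the bound. ∎
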